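\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ebar}{\overline{\mathbb E}}
\newcommand{\pbm}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\F}{\mathcal F}
\newcommand{\OU}{\mathcal N}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{Sharp regularization thresholds for GANs training\\ and its invariant measures}
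\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much regularization GANs training needs in order to have a steady state. The loss has oscillation at most $H$ and gradient at most $M$, and each player pays a norm penalty of strength $r$. The dissipativity criterion of Cao and Guo gives the training SDEs an invariant measure when $r>M$, whereas for minimization every $r>0$ suffices. The paper first shows that the threshold $M$ is exact in the limit of small learning rates, however small $H$ is. For each $r\in(0,M)$ there is a loss on which the penalty itself drives the generator to infinity at linear speed, under alternating and simultaneous updates and under both of their SDE approximations. It then shows that, for isotropic noise at inverse temperature $\beta$, the critical strength is $M\min\{1,\beta H\}^2$, up to constants independent of the dimension. The same quantity governs the size of the steady state under weight decay.
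\end{abstract}

\section{Introduction}

A generative adversarial network (GAN) learns a distribution through a zero-sum game \citep{Goodfellow2014}. A generator lowers a loss by stochastic gradient descent while a discriminator raises the same loss by stochastic gradient ascent.

This procedure is often unstable, and several remedies are in use. One can bound the output of the discriminator. One can control gradients by weight clipping, gradient penalties or spectral normalization \citep{Arjovsky2017,Gulrajani2017,Miyato2018}. One can also penalize the size of the parameters.

\citet{Cao2020} gave a framework in which to compare these remedies. They approximated alternating and simultaneous training by stochastic differential equations (SDEs), and proved that these SDEs converge to a unique invariant measure if the drift is dissipative. They interpreted dissipativity as the reason why regularization helps. To guarantee it, however, the penalty must overpower the largest gradient of the loss. For a bounded loss this looks wasteful. An arbitrarily weak penalty already gives the game a mixed Nash equilibrium, and it gives the corresponding minimization problem a Gibbs measure. We ask how far the requirement can be lowered.

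\paragraph{Our work.}
We consider smooth losses with oscillation at most $H$ and gradient at most $M$, and a norm penalty of strength $r$. The theorem of \citet{Cao2020} then applies for $r>M$. Our findings are as follows.
\begin{itemize}
\item[a)] At small learning rates the threshold $M$ cannot be lowered, for any $H>0$, once there are at least three parameters. Given $r_0<M$, we construct one loss for which neither SDE has an invariant measure when $r\in(0,r_0]$ and the learning rate is small (Theorem \ref{thm: escape}).
\item[b)] On that loss the parameters escape at a speed at least proportional to $r$ and independent of the learning rate. The discrete algorithms escape as well, and the minibatch noise only needs to be smooth, bounded and nondegenerate.
\item[c)] At high noise levels the threshold can be lowered. For the simultaneous SDE with isotropic noise at inverse temperature $\beta$, the critical strength lies between two absolute multiples of $M\min\{1,\beta H\}^2$, in every dimension (Theorem \ref{thm: threshold}).
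\item[d)] The exponent $2$ comes from the players sharing one loss. With two separate losses the critical strength has order $M\min\{1,\beta H\}$.
\item[e)] Under weight decay $\lambda\to0$, the steady state lies in the worst case at distance of order $M\min\{1,\beta H\}^2/\lambda$ from the origin (Theorem \ref{thm: decay}). For minimization this distance is $O(\lambda^{-1/2})$.
\end{itemize}

\paragraph{Related works.}
The SDEs of \citet{Cao2020} extend those of \citet{Li2019} for minimization, and \citet{Compagnoni2024} derived SDEs for further minimax algorithms. Dissipativity is a classical sufficient condition for exponential ergodicity \citep{Veretennikov1988} and a common hypothesis in nonconvex learning \citep{Raginsky2017}. For gradient systems, the perturbation principle of \citet{Holley1987} allows one to add any bounded function to the potential, whatever its gradient. Our results quantify the failure of this principle for games.

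Many examples show that descent-ascent need not converge to an equilibrium. They include the Dirac-GAN of \citet{Mescheder2018}, the spurious attractors of \citet{Hsieh2021}, the cycles under Polyak--{\L}ojasiewicz conditions of \citet{Mourrat2026} and \citet{Ha2026}, and the mean-field oscillations of \citet{MourratPV2026}. The continuous-time motions in these examples are bounded, so they do not obstruct the existence of an invariant measure. We know of no earlier bounds on the critical regularization for bounded losses beyond the one given by dissipativity.

The mechanisms in our examples have counterparts in physics. Directed motion in a periodic landscape is the ratchet effect \citep{Reimann2002}. The closest model we know is the motor of \citet{Fogedby2017}, in which two coordinates share a periodic potential but have different temperatures. Motion against an applied force is called absolute negative mobility \citep{Eichhorn2002}. Our proofs use correctors from periodic homogenization \citep{BLP1978}, the entropy estimate for Fokker--Planck equations \citep{BKRS2015}, and two dimension-free inequalities for the Ornstein--Uhlenbeck operator \citep{Lamberton1987,Nualart2006}.

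\paragraph{Notations.}
\begin{itemize}
\item The parameters are $u=(\theta,\omega)\in\R^{d_\theta}\times\R^{d_\omega}=\R^d$, and $J=\diag(-I_{d_\theta},I_{d_\omega})$.
\item $|\cdot|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix. We write $\|f\|_\infty=\sup|f|$ and $\jb{x}=(1+|x|^2)^{1/2}$.
\item $C_b^\infty$ is the set of smooth functions that are bounded together with each of their derivatives.
\item $P_s=e^{s\Delta}$ is the heat semigroup, and $\E_u$ is the expectation for a process started at $u$.
\item An invariant measure always means an invariant probability measure.
\end{itemize}

\section{GANs training with regularization}\label{sec: train}

This section fixes the class of losses and recalls the training dynamics.

\subsection{Bounded losses: minimization versus minimax}

For $H,M>0$ let
\[
\F(H,M)=\bigl\{L\in C_b^\infty(\R^d):\ \sup L-\inf L\le H,\ \ \|\nabla L\|_\infty\le M\bigr\}.
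\]
Given $L\in\F(H,M)$ and $r\ge0$, the regularized game is
\begin{equation}\label{eq: game}
\min_\theta\max_\omega\Phi(\theta,\omega),\qquad \Phi=L+r\jb{\theta}-r\jb{\omega}.
\end{equation}
We use a smoothed norm penalty because the ergodic theorem of \citet{Cao2020} requires a bounded smooth drift. Quadratic penalties are treated in Section \ref{sec: decay}. The descent-ascent field is
\[
b_0=J\nabla\Phi=J\nabla L+h_r,\qquad h_r(u)=-r\Bigl(\frac{\theta}{\jb\theta},\frac{\omega}{\jb\omega}\Bigr),
\]
and the force of the penalty satisfies
\begin{equation}\label{eq: hr}
|h_r(u)|\le\sqrt2\,r,\qquad u\cdot h_r(u)\le-r|u|+2r.
\end{equation}

For every $r>0$ the game is well posed. Any $\theta$ with $\jb\theta>1+H/r$ is strictly dominated by $\theta=0$, and likewise for $\omega$. The game therefore reduces to compact strategy sets and has a mixed Nash equilibrium. If both players instead minimized $L+r\jb\theta+r\jb\omega$ under isotropic noise at inverse temperature $\beta$, then $\exp\{-\beta(L+r\jb\theta+r\jb\omega)\}$ would be an integrable invariant density for every $r>0$.

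\subsection{Stochastic gradient algorithms and their SDEs}

The loss $L$ is the average of finitely many sample losses $L_\iota$. For a batch $\B$ of $B$ independent uniform indices, $\Phi_\B$ denotes the objective \eqref{eq: game} with $L$ replaced by its batch average. With learning rate $\eta\in(0,1]$, both algorithms set
\[
\omega_{k+1}=\omega_k+\eta\nabla_\omega\Phi_\B(\theta_k,\omega_k).
\]
The alternating and the simultaneous algorithm then update the generator by, respectively,
\begin{align}
\theta_{k+1}&=\theta_k-\eta\nabla_\theta\Phi_{\bar\B}(\theta_k,\omega_{k+1}),\tag{ALT}\label{eq: alt}\\
\theta_{k+1}&=\theta_k-\eta\nabla_\theta\Phi_{\B}(\theta_k,\omega_{k}).\tag{SML}\label{eq: sml}
\end{align}
The batches $\B$ and $\bar\B$ are independent and are drawn afresh at each step.

Let $\Sigma_\theta(u)$ and $\Sigma_\omega(u)$ be the covariance matrices of $\nabla_\theta L_\iota(u)$ and $\nabla_\omega L_\iota(u)$. Put $\beta=2B/\eta$ and $\sigma=\sqrt{2/\beta}\,\diag(\Sigma_\theta^{1/2},\Sigma_\omega^{1/2})$. The approximations of \citet{Cao2020} are
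\begin{align}
dU_t&=(b_0+\eta b_1)(U_t)\,dt+\sigma(U_t)\,dW_t,\tag{ALT-SDE}\label{eq: altsde}\\
dU_t&=b_0(U_t)\,dt+\sigma(U_t)\,dW_t,\tag{SML-SDE}\label{eq: smlsde}
\end{align}
where $b_1=-\frac12(\nabla b_0)b_0-(\nabla^2_{\theta\omega}\Phi\,\nabla_\omega\Phi,\,0)$. We write $U_t=(\Theta_t,\mathcal W_t)$ for all four dynamics. For the two algorithms, $t$ ranges over multiples of $\eta$ and $U_{k\eta}=(\theta_k,\omega_k)$.

By \citet[Theorem 4.1]{Cao2020}, either SDE has a unique invariant measure, approached exponentially fast, provided that its coefficients lie in $C_b^\infty$, that $\sigma\sigma^T$ is uniformly positive definite, and that its drift $b$ is dissipative:
\begin{equation}\label{eq: diss}
u\cdot b(u)\le-c|u|\qquad\text{for some $c>0$ and all large $|u|$.}
\end{equation}
By \eqref{eq: hr}, the drift $b_0$ is dissipative when $r>M$. So is $b_0+\eta b_1$ for small $\eta$, since $b_1$ is bounded.

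Some penalty is indispensable for \eqref{eq: diss}. Taking $b=b_0$ and $\omega=0$ in \eqref{eq: diss} shows that $\Phi(\theta,0)\to+\infty$ as $|\theta|\to\infty$. This excludes the unregularized vanilla loss, which is nonpositive, and every unregularized Wasserstein loss with a bounded discriminator.

\section{Divergence of regularized GANs training}\label{sec: escape}

In this section we show that no strength below $M$ guarantees a steady state at small learning rates.

\subsection{Construction}\label{sec: construction}

Assume $d_\omega\ge2$ and write $\omega=(w,\omega')$ with $w\in\R^2$. If $d_\omega=2$, set $\omega'=0$. Fix $0<r_0<\gamma'<\gamma<M$. Choose smooth functions $\zeta$ and $\kappa$ on $[0,\infty)$ such that
\begin{itemize}
\item $0\le\zeta\le1$, $\zeta=1$ on $[1,3]$, and $\zeta$ has compact support in $(0,\infty)$;
\item $\kappa(R)=R^2/2$ near $0$, and $\kappa$ is constant for large $R$;
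\item $\kappa'(R)\ge R+\gamma|\zeta'(R)|$ on $[0,\frac32]$, and $\kappa'(R)\le-\gamma|\zeta'(R)|$ on $[2,\infty)$.
\end{itemize}
For small $\epsilon,\ell>0$ define
\begin{equation}\label{eq: helix}
L=\ell\bigl[\gamma\,\zeta(R)\sin\varphi+\kappa(R)\bigr],\qquad
s=\jb\theta,\quad R=\frac{\epsilon|w|}{\ell},\quad \varphi=\arg w-\frac s\ell .
\end{equation}
Then $L\in C_b^\infty$, $|\nabla_\theta L|\le\gamma$ and $|\nabla_\omega L|\le C\epsilon$, with $C$ independent of $\epsilon$ and $\ell$. First fix $\epsilon$ so that
\begin{equation}\label{eq: eps}
\gamma^2+C^2\epsilon^2\le M^2,\qquad \epsilon^2\le\tfrac14(1-r_0/\gamma').
\end{equation}
Then fix $\ell$ so small that $\sup L-\inf L\le H$ and $\epsilon^2/\ell\ge1+M$. Thus $L\in\F(H,M)$.

Write $\dot f=b_0\cdot\nabla f$, and put
\[
n=|\nabla s|^2=\frac{|\theta|^2}{1+|\theta|^2},\qquad a=\frac{\epsilon^2}{R^2},\qquad p=\gamma\,\zeta(R)\cos\varphi,\qquad q=(n-a)p-nr .
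\]
The derivatives of $L$ with respect to $s$ and $\arg w$ are $-p$ and $\ell p$, and the penalty acts radially on $w$. Hence, for $w\neq0$,
\begin{equation}\label{eq: flow}
\dot s=n(p-r),\qquad \ell\dot\varphi=-q,\qquad
\dot R=\frac{\epsilon^2}{\ell}\bigl(\kappa'+\gamma\zeta'\sin\varphi\bigr)-\frac{rR}{\jb\omega}.
\end{equation}
For $r\le r_0$ the last equation gives
\begin{equation}\label{eq: radial}
\dot R\ge R\quad\text{if }R\le\tfrac32,\qquad\qquad \dot R\le-\frac{rR}{\jb\omega}\quad\text{if }R\ge2 .
\end{equation}

These equations explain the example. By \eqref{eq: radial}, the flow is drawn to the annulus $1\le R\le3$. Suppose that $\theta$ is large, so that $n\approx1$, and that the phase $\varphi$ locks, so that $q=0$. Then
\[
p\approx\frac r{1-a},\qquad \dot s\approx\frac{ar}{1-a}>0 .
\]
The generator moves outward at a speed proportional to the penalty that pulls it inward. It sits in a helical valley of the loss, and along this valley $w$ travels much farther than $\theta$. The motion along the valley is therefore controlled by the maximizing player, who gains by raising the generator's penalty. Locking requires only $r/(1-a)<\gamma$, a condition on the slope of the valley and not on its depth.

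\subsection{Sharpness of the dissipativity threshold}

\begin{theorem}\label{thm: escape}
Let $d_\omega\ge2$, $H>0$ and $0<r_0<M$, and let $L\in\F(H,M)$ be the loss \eqref{eq: helix}. Fix a batch size $B$ and suppose that
\begin{enumerate}[label=\ref{thm: escape}.\alph*]
\item $0<r\le r_0$;
\item the sample losses have average $L$, and $\nabla L_\iota\in C_b^\infty$ for each $\iota$;
\item $\Sigma_\theta$ and $\Sigma_\omega$ are uniformly positive definite.
\end{enumerate}
Put $v=\epsilon^2r/20$ and let $E$ be the event
\[
\liminf_{t\to\infty}\frac{|\Theta_t|}{t}\ge v .
\]
Then the following hold for all sufficiently small $\eta$.
\begin{enumerate}
\item For \eqref{eq: altsde} and \eqref{eq: smlsde}, $\pbm(E)=1$ from every initial point. In particular neither SDE has an invariant measure.
\item For \eqref{eq: alt} and \eqref{eq: sml} started at $(\theta_0,\omega_0)$ with $w_0\ne0$, one has $\pbm(E)\ge1-C/|\theta_0|$, where $C$ does not depend on $\eta$ or $\theta_0$.
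\end{enumerate}
\end{theorem}

Both SDEs satisfy every hypothesis of \citet[Theorem 4.1]{Cao2020} other than \eqref{eq: diss}. If $d_\theta\ge2$, the same proof with the players exchanged makes the discriminator escape. Thus every case with $d\ge3$ is covered.

\begin{remark}
The loss \eqref{eq: helix} is a Wasserstein GAN loss plus the bounded term $\ell\kappa(R)$, which holds $|w|$ near a fixed value. Take the generator $G_\theta=\jb\theta$, the two data points $0$ and $\pi\ell$, and the discriminator $D_\omega(x)=\ell\gamma\,\zeta(R)\sin(x/\ell-\arg w)$. On the annulus, $D_\omega$ is a linear combination of two Fourier features with normalized weights $w/|w|$.
\end{remark}

\subsection{Proof of Theorem \ref{thm: escape}}

We build a function $V\le\jb\theta+C$ whose expected rate of increase is at least $v$ wherever $|\theta|\ge1$. Constants in this subsection may depend on all the data of the theorem, but not on $\eta$ or $u$.

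\subsubsection{Preliminary analysis}

\paragraph{One-step expansion.}
For the SDEs let $\A$ be the infinitesimal generator. For the algorithms let $\A f(u)=\eta^{-1}\E_u[f(U_\eta)-f(u)]$, and read time integrals as Riemann sums with step $\eta$.

\begin{lemma}\label{lem: step}
For each of the four dynamics there are positive semidefinite matrices $\Gamma(u)$, bounded and with diagonal entries bounded away from zero uniformly in $u$ and $\eta$, such that
\[
\A f=\dot f+\eta\Tr(\Gamma\nabla^2f)+O\bigl(\eta\|\nabla f\|_\infty+\eta^2\|\nabla^3f\|_\infty\bigr)
\]
whenever $\nabla f\in C_b^\infty$. The martingale $N_t=f(U_t)-f(U_0)-\int_0^t\A f(U_{t'})\,dt'$ satisfies $\E N_t^2\le C\eta\|\nabla f\|_\infty^2\,t$.
\end{lemma}

\begin{proof}
For the SDEs take $\Gamma=\diag(\Sigma_\theta,\Sigma_\omega)/(2B)$, and use It\^o's formula and the boundedness of $b_1$.

For the algorithms let $X=U_\eta-u$. The sample gradients are bounded and Lipschitz, so $|X|\le C\eta$ and $\E X=\eta b_0(u)+O(\eta^2)$. Assumption \ref{thm: escape}.c gives $\E X_i^2\ge c\eta^2$ for each $i$; for the generator in \eqref{eq: alt}, condition first on the new value of $\omega$. Taylor's formula gives the expansion with $\Gamma=\E[XX^T]/(2\eta^2)$. Each of the $t/\eta$ martingale increments is at most $C\eta\|\nabla f\|_\infty$ in absolute value.
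\end{proof}

\paragraph{Motion along the valley.}
The next lemma makes the locking argument valid at every phase.

\begin{lemma}\label{lem: phase}
There is a function $V_0$ with $V_0-s\in C_b^\infty$ such that $\dot V_0\ge\epsilon^2r/18$ whenever $|\theta|\ge1$ and $1\le R\le3$.
\end{lemma}

\begin{proof}
Choose a smooth $m:\R\to\R$ such that
\[
m=-1\ \text{on }(-\infty,r/2],\qquad m\le0\ \text{on }[r/2,r],\qquad m=0\ \text{on }[r,\gamma'],\qquad m\ge0\ \text{on }[\gamma',\infty).
\]
Since $\gamma>\gamma'$, its positive part can be chosen so that $m(\gamma\cos\varphi)$ has mean $1$ over a period. Then $\chi'(\varphi)=1-m(\gamma\cos\varphi)$ defines a periodic function $\chi$. Set $V_0=s+\ell\zeta(R)\chi(\varphi)$.

In the stated region, $\zeta=1$, $\zeta'=0$, $n\ge\frac12$ and $\epsilon^2/9\le a\le\epsilon^2\le\frac14$. By \eqref{eq: flow},
\[
\dot V_0=n(p-r)-(1-m(p))\,q=ap+m(p)\,q .
\]
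If $p\le r$, then $q\le0$. If $p\ge\gamma'$, then $q\ge\gamma'[n(1-r_0/\gamma')-a]\ge0$ by \eqref{eq: eps}. So $m(p)q\ge0$ always, and $\dot V_0\ge ar/2$ when $p\ge r/2$. When $p\le r/2$,
\[
\dot V_0=ap-q=nr-(n-2a)p\ge nr/2\ge ar/2.\qedhere
\]
\end{proof}

\paragraph{Return to the annulus.}
The set $\{w=0\}$ is invariant under the flow, and on it the generator moves inward. The noise is needed to leave this set.

\begin{lemma}\label{lem: radial}
There are a constant $c>0$ and smooth functions $V_1,V_2$ of $\omega$, bounded above uniformly in $\eta$, such that for small $\eta$ and all $\theta$:
\begin{enumerate}
\item $\A V_1\ge-C\sqrt\eta$ and $\A V_2\ge-C\sqrt\eta$ everywhere;
\item $\A V_1\ge c$ if $R\ge3$ or $|\omega'|\ge1$, and $\A V_2\ge c$ if $R\le1$;
\item $|\nabla V_1|+|\nabla V_2|\le C\eta^{-1/2}$, and at each $\omega$ with $w\neq0$ both functions are bounded below uniformly in $\eta$.
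\end{enumerate}
\end{lemma}

\begin{proof}
Let $k_1$ be smooth and nondecreasing, with $k_1=0$ on $[0,2]$ and $k_1'=1$ on $[3,\infty)$. Set $V_1=-k_1(R)-\jb{\omega'}$. By \eqref{eq: radial} and $\dot\omega'=-r\omega'/\jb\omega$,
\[
\dot V_1\ge\frac r{\jb\omega}\Bigl(k_1'(R)R+\frac{|\omega'|^2}{\jb{\omega'}}\Bigr)\ge0 .
\]
Since $\jb\omega\le\ell R/\epsilon+\jb{\omega'}$, this lower bound stays away from zero on $\{R\ge3\}\cup\{|\omega'|\ge1\}$. Lemma \ref{lem: step} gives $\A V_1=\dot V_1+O(\eta)$, and the claims on $V_1$ follow.

Recall that $R^2=(\epsilon/\ell)^2|w|^2$. By Lemma \ref{lem: step} there are $c_1,C_1>0$ with
\[
\Tr\bigl(\Gamma\nabla^2(R^2)\bigr)\ge c_1,\qquad \nabla(R^2)^T\,\Gamma\,\nabla(R^2)\le C_1R^2 .
\]
Let $k_2$ be smooth and nondecreasing on $(0,\infty)$, equal to $\log$ on $(0,\frac32]$ and constant on $[2,\infty)$. Set $Q=R^2+C_1\eta$ and $V_2=k_2(Q)$. Then $|\nabla^jV_2|\le CQ^{-j/2}\le C\eta^{-j/2}$ for $j=1,2,3$. The error term in Lemma \ref{lem: step} is therefore $O(\sqrt\eta)$.

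For $R\ge1$, \eqref{eq: radial} gives $\dot V_2\ge0$, and the second-order term is $O(\eta)$. For $R\le1$ and $C_1\eta\le\frac12$ we have $V_2=\log Q$. Using \eqref{eq: radial} and $C_1\eta\le Q$,
\[
\dot V_2+\eta\Tr(\Gamma\nabla^2V_2)\ge\frac{2R^2}Q+\frac{c_1\eta}Q-\frac{C_1\eta R^2}{Q^2}
\ge\frac{R^2+c_1\eta}{R^2+C_1\eta}\ge\min\Bigl\{1,\frac{c_1}{C_1}\Bigr\}.
\]
Finally $V_2\ge k_2(R^2)$ when $w\neq0$. This proves the claims on $V_2$.
\end{proof}

\subsubsection{Remaining proof}

The function $\dot V_0$ is bounded, and $\A V_0=\dot V_0+O(\eta)$. Choose $A$ with $Ac\ge\|\dot V_0\|_\infty+2v$, where $c$ comes from Lemma \ref{lem: radial}, and set $V=V_0+A(V_1+V_2)$. Apply Lemma \ref{lem: phase} on the annulus and Lemma \ref{lem: radial} everywhere. For small $\eta$ we obtain
\begin{equation}\label{eq: lyap}
\A V\ge v\quad\text{on }\{|\theta|\ge1\},\qquad V\le\jb\theta+C\quad\text{on }\R^d .
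\end{equation}

The martingale $N$ associated with $V$ satisfies $\E N_t^2\le Ct$. By Doob's inequality on dyadic time intervals and the Borel--Cantelli lemma, $N_t/t\to0$ almost surely. Doob's inequality also gives, for $y>0$,
\[
\pbm\bigl(N_t\le-y-vt\text{ for some }t\bigr)\le\sum_{j\ge0}\pbm\Bigl(\sup_{t\le2^jy/v}|N_t|\ge2^{j-1}y\Bigr)\le\frac{C}{y}.
\]
Let $\tau$ be the first time at which $|\Theta_t|\le1$. By \eqref{eq: lyap},
\[
V(U_t)\ge V(U_0)+vt+N_t\qquad\text{for }t\le\tau .
\]
Hence $E$ occurs almost surely on $\{\tau=\infty\}$. On $\{\tau<\infty\}$ we have $V(U_\tau)\le C_2$ for a constant $C_2$. Therefore
\begin{equation}\label{eq: prob}
\pbm_u(E)\ge1-\frac{C}{V(u)-C_2}\qquad\text{whenever }V(u)>C_2 .
\end{equation}
If $w_0\ne0$, then $V(\theta_0,\omega_0)\ge|\theta_0|-C(\omega_0)$ uniformly in $\eta$. This proves part 2.

For part 1, fix $\eta$. Take $R_*$ so large that $\A V_1\ge c$ for $|\omega|\ge R_*$. Since $V_1$ is bounded above, the process visits $S=\{|\omega|\le R_*\}$ at arbitrarily large times. By \eqref{eq: prob}, $\pbm_u(E)\ge\frac12$ for all $u\in S$ outside a compact set. The transition densities are positive and continuous, and $E$ is invariant under time shifts. Hence $\inf_{u\in S}\pbm_u(E)>0$. L\'evy's zero-one law, applied at the first visits to $S$ after the times $1,2,\dots$, gives $\pbm_u(E)=1$ for all $u$. A stationary process cannot tend to infinity, so there is no invariant measure. \hfill$\square$

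\section{The critical regularization at every noise level}\label{sec: threshold}

In this section the noise level is arbitrary, and we determine how the threshold depends on it.

\subsection{Critical strength of the penalty}

We take $\Sigma_\theta$ and $\Sigma_\omega$ to be identity matrices, the case in which minimization has a Gibbs measure. It is realized, for instance, by the $4d$ bounded sample losses $L\pm\sqrt{2d}\sin u_i$ and $L\pm\sqrt{2d}\cos u_i$. Then \eqref{eq: smlsde} is the case $h=h_r$ of
\begin{equation}\label{eq: iso}
dU_t=\bigl(J\nabla L+h\bigr)(U_t)\,dt+\sqrt{2/\beta}\,dW_t .
\end{equation}

\begin{definition}
The critical strength $r^*(\beta,H,M)$ is the supremum of all $r\ge0$ such that, for some $L\in\F(H,M)$, equation \eqref{eq: iso} with $h=h_r$ has no invariant measure.
\end{definition}

\begin{theorem}\label{thm: threshold}
There are absolute constants $c,C>0$ such that the following hold for \eqref{eq: iso} with $h=h_r$, for all $d_\theta,d_\omega\ge1$ and all $\beta,H,M>0$.
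\begin{enumerate}
\item If $r>M$ or $r\ge CM(\beta H)^2$, then for every $L\in\F(H,M)$ there is a unique invariant measure. From every initial point, the law of $U_t$ converges to it exponentially fast in total variation.
\item There is $L\in\F(H,M)$ such that, for every $r\le cM\min\{1,\beta H\}^2$ and every initial point,
\[
\liminf_{t\to\infty}\frac{|\Theta_t|}{t}\ge cM\min\{1,\beta H\}^2\qquad\text{almost surely.}
\]
\end{enumerate}
Consequently
\[
cM\min\{1,\beta H\}^2\ \le\ r^*(\beta,H,M)\ \le\ M\min\{1,C(\beta H)^2\}.
\]
If $d\ge3$, then moreover $r^*(\beta,H,M)\to M$ as $\beta\to\infty$.
\end{theorem}

The main step is a bound on the force that a bounded loss can exert on average. It holds for every loss in the class, with no periodicity assumption.

\begin{proposition}\label{prop: force}
There is an absolute constant $C_*\ge1$ with the following property. Let $\beta H\le1$, $L\in\F(H,M)$, and $h\in C_b^\infty$ with $\|h\|_\infty\le2M$. Then the solution of \eqref{eq: iso} satisfies, for all $u$,
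\[
\biggl|\frac1T\,\E_u\int_0^T\nabla L(U_t)\,dt\biggr|\le C_*\,\beta H\bigl(\beta HM+\|h\|_\infty\bigr)+\varepsilon(T).
\]
Here $\varepsilon(T)$ depends only on $T,d,\beta,M$ and tends to $0$ as $T\to\infty$.
\end{proposition}

\subsection{Proof of Theorem \ref{thm: threshold}}

\subsubsection{Preliminary analysis}

\paragraph{Normalization.}
To prove Proposition \ref{prop: force}, multiply space by $\beta M$ and time by $\beta M^2$, and replace $L$ by $\beta(L-\inf L)$ and $h$ by $h/M$. The equation becomes $dU_t=b(U_t)\,dt+\sqrt2\,dW_t$ with $b=J\nabla L+h$, where
\[
|L|\le\alpha:=\beta H\le1,\qquad|\nabla L|\le1,\qquad \bar h:=\|h\|_\infty\le2,\qquad|b|\le3 .
\]
At the cost of an error $O(1/T)$, we take $T$ to be an integer and average over $[1,T+1]$. Write
\[
\Ebar f=\frac1T\int_1^{T+1}\E_uf(U_t)\,dt .
\]
Until the end of the proof of the proposition, $C$ denotes absolute constants. The symbol $o(1)$ denotes quantities bounded by a function of $d$ and $T$ that vanishes as $T\to\infty$. We must show that
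\begin{equation}\label{eq: goal}
|\Ebar\nabla L|\le C\alpha(\alpha+\bar h)+o(1).
\end{equation}
We treat the smoothed loss $P_1L$ and the remainder $L-P_1L$ separately.

\paragraph{Fisher information at two scales.}
Let $\rho_t$ be the density of $U_t$, and let $\rho_{t,s}=P_s\rho_t$ for $s\in[0,1]$. For $t\ge1$ these are positive Schwartz functions. For a time-dependent vector field $j=(j_t)$ define
\[
\|j\|_s^2=\frac1T\int_1^{T+1}\!\!\int_{\R^d}\frac{|j_t|^2}{\rho_{t,s}}\,du\,dt,\qquad\qquad I_s=\|\nabla\rho_{\cdot,s}\|_s .
\]
The Cauchy--Schwarz inequality gives $|P_sj|^2/P_s\rho\le P_s(|j|^2/\rho)$. Hence $\|P_sj\|_s\le\|j\|_0$, and $I_s$ is nonincreasing in $s$. The next lemma shows that smoothing at unit scale gains a factor $\alpha$.

\begin{lemma}\label{lem: fisher}
$I_0\le3+o(1)$ and $I_1\le7\alpha+\bar h+o(1)$.
\end{lemma}

\begin{proof}
Convolving the Fokker--Planck equation with the heat kernel gives
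\[
\partial_t\rho_{t,s}=\Delta\rho_{t,s}-\nabla\cdot P_s(\rho_tb).
\]
Let $\Ent\rho=\int\rho\log\rho$. Test the equation against $\log(\rho_{t,s}+\delta)$, apply Young's inequality, integrate in $t$ and let $\delta\downarrow0$. This yields
\[
I_s^2\le\|P_s(\rho b)\|_s^2+\frac2T\bigl(\Ent\rho_{1,s}-\Ent\rho_{T+1,s}\bigr).
\]
By Girsanov's theorem, the relative entropy of $\rho_1$ with respect to the Gaussian law $N(u,2I)$ is at most $9/4$. That Gaussian has density at most $1$, so $\Ent\rho_{1,s}\le\Ent\rho_1\le9/4$. The second moment of $\rho_{T+1,s}$ about the initial point is at most $CdT^2$. Comparison with a Gaussian then gives $\Ent\rho_{T+1,s}\ge-Cd\log(2T)$. Thus
\begin{equation}\label{eq: entropy}
I_s\le\|P_s(\rho b)\|_s+o(1).
\end{equation}
At $s=0$ this is the first claim.

For the second claim put $L_{t,s}=P_s(\rho_tL)/\rho_{t,s}$, so that $|L_{t,s}|\le\alpha$. From $\rho\nabla L=\nabla(\rho L)-L\nabla\rho$ we get
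\[
P_s(\rho_t\nabla L)=\rho_{t,s}\nabla L_{t,s}+L_{t,s}\nabla\rho_{t,s}-P_s(L\nabla\rho_t).
\]
Since $J$ is an isometry, it follows that
\begin{equation}\label{eq: flux}
\|P_s(\rho b)\|_s\le\|\rho_{\cdot,s}\nabla L_{\cdot,s}\|_s+\alpha I_s+\alpha I_0+\bar h .
\end{equation}
Both $\rho_{t,s}$ and $\rho_{t,s}L_{t,s}$ solve the heat equation in $s$. Therefore
\[
(\partial_s-\Delta)\bigl(\rho_{t,s}L_{t,s}^2\bigr)=-2\rho_{t,s}|\nabla L_{t,s}|^2 .
\]
Integrate over $u\in\R^d$ and $s\in[0,1]$, and average over $t$. This gives
\[
\int_0^1\|\rho_{\cdot,s}\nabla L_{\cdot,s}\|_s^2\,ds\le\frac{\alpha^2}2 .
\]
So for some $s\in[0,1]$ the first term on the right of \eqref{eq: flux} is at most $\alpha$. For that $s$, \eqref{eq: entropy} and \eqref{eq: flux} give $I_1\le I_s\le\alpha+2\alpha I_0+\bar h+o(1)$.
\end{proof}

\paragraph{A dimension-free Hessian estimate.}
Let $\nu$ be the standard Gaussian measure on $\R^d$ and let $\OU=\Delta-y\cdot\nabla$ be the Ornstein--Uhlenbeck operator. We use two known inequalities, for smooth functions whose derivatives grow at most polynomially. The first is maximal regularity for symmetric Markov semigroups \citep{Lamberton1987}: if $g=g(\tau,y)$ vanishes at $\tau=-1$, then
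\begin{equation}\label{eq: lamberton}
\|\OU g\|_{L^8([-1,0]\times\nu)}\le C\,\|(\partial_\tau-\OU)g\|_{L^8([-1,0]\times\nu)} .
\end{equation}
The second is Meyer's inequality \citep[Section 1.5]{Nualart2006}, with the Frobenius norm on the left:
\begin{equation}\label{eq: meyer}
\|\nabla^2f\|_{L^8(\nu)}\le C\bigl(\|\OU f\|_{L^8(\nu)}+\|f\|_{L^8(\nu)}\bigr).
\end{equation}
Both hold on an infinite-dimensional Gaussian space, so their constants do not depend on $d$.

\begin{lemma}\label{lem: hessian}
For every $\psi\in C_b^\infty$,
\[
\bigl(\Ebar|\nabla^2\psi|^4\bigr)^{1/4}\le C\bigl(\|\psi\|_\infty+\|\Delta\psi\|_\infty\bigr).
\]
\end{lemma}

\begin{proof}
Assume $\|\psi\|_\infty+\|\Delta\psi\|_\infty\le1$. Fix $x\in\R^d$ and let $\Psi(\tau,y)=\psi(x+e^{-\tau}y)$. Since $\partial_\tau\Psi=-y\cdot\nabla\Psi$,
\[
(\partial_\tau-\OU)\Psi=-e^{-2\tau}(\Delta\psi)(x+e^{-\tau}y).
\]
Let $\vartheta(\tau)$ be a fixed smooth function with $\vartheta(-1)=0$ and $\vartheta=1$ on $[-\frac12,0]$. Then $|(\partial_\tau-\OU)(\vartheta\Psi)|\le C$ for $\tau\in[-1,0]$. By \eqref{eq: lamberton} and \eqref{eq: meyer}, the norm of $\nabla_y^2\Psi$ in $L^8([-\frac12,0]\times\nu)$ is at most $C$. The substitution $2t=e^{-2\tau}$ gives
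\[
\int_{1/2}^1P_t\bigl(|\nabla^2\psi|^8\bigr)(x)\,dt\le C .
\]
Because $|b|\le3$, Girsanov's theorem and the Cauchy--Schwarz inequality give $\E_xf(U_t)\le e^{9/4}(P_t(f^2)(x))^{1/2}$ for $t\le1$. Hence
\[
\int_{1/2}^1\E_x|\nabla^2\psi(U_t)|^4\,dt\le C\qquad\text{for every }x .
\]
Cover $[1,T+1]$ by $2T$ intervals of length $\frac12$ and apply the Markov property.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop: force}]
For the smoothed loss, integration by parts and Lemma \ref{lem: fisher} give
\begin{equation}\label{eq: low}
|\Ebar\nabla P_1L|=\biggl|\frac1T\int_1^{T+1}\!\!\int L\,\nabla\rho_{t,1}\,du\,dt\biggr|\le\alpha I_1\le\alpha(7\alpha+\bar h)+o(1).
\end{equation}

For the remainder let $\psi=\int_0^1P_sL\,ds$, so that $L=P_1L-\Delta\psi$. Gaussian integration by parts gives $|\nabla P_sL|\le\alpha/\sqrt{2s}$. Therefore $\psi$, $\nabla\psi$, $\Delta\psi$ and $\nabla P_1L$ are all bounded by $2\alpha$. By Lemma \ref{lem: hessian},
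\begin{equation}\label{eq: hess}
\Ebar|\nabla^2\psi|^4\le C\alpha^4 .
\end{equation}

Fix a unit vector $e$. It\^o's formula for the bounded function $\partial_e\psi$ gives
\[
\Ebar\bigl[\Delta\partial_e\psi+b\cdot\nabla\partial_e\psi\bigr]=o(1).
\]
Substitute $\Delta\psi=P_1L-L$ in the first term and $b=h+J\nabla P_1L-J\nabla\Delta\psi$ in the second. We obtain
\begin{equation}\label{eq: split}
\Ebar\,\partial_eL=\Ebar\,\partial_eP_1L+\Ebar\bigl[(h+J\nabla P_1L)\cdot\nabla\partial_e\psi\bigr]-\Ebar\bigl[J\nabla\Delta\psi\cdot\nabla\partial_e\psi\bigr]+o(1).
\end{equation}
The first term on the right is bounded by \eqref{eq: low}. The second is at most $C\alpha(\bar h+\alpha)$ in absolute value by \eqref{eq: hess}.

The integrand of the third term is a divergence. With $\psi_k=\partial_k\psi$,
\[
J\nabla\Delta\psi\cdot\nabla\partial_e\psi=\sum_kJ_{kk}\,\Delta\psi_k\,\partial_e\psi_k=\nabla\cdot Y,\qquad
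Y=\sum_kJ_{kk}\Bigl(\partial_e\psi_k\,\nabla\psi_k-\tfrac12|\nabla\psi_k|^2e\Bigr).
\]
The $k$-th summand of $Y$ has norm $\frac12|\nabla\psi_k|^2$, so $|Y|\le\frac12|\nabla^2\psi|^2$. Integrating by parts against $\rho_t$ and using Lemma \ref{lem: fisher} and \eqref{eq: hess},
\[
|\Ebar\,\nabla\cdot Y|\le I_0\,\bigl(\Ebar|Y|^2\bigr)^{1/2}\le C\alpha^2+o(1).
\]
Taking the supremum over $e$ in \eqref{eq: split} proves \eqref{eq: goal}.
\end{proof}

\paragraph{A matching ratchet.}
We return to the original units. A loss with three Fourier modes attains the bound.

\begin{lemma}\label{lem: ratchet}
There is an absolute constant $c_*>0$ such that, for all $\beta,H,M>0$, there are $L\in\F(H,M)$ and a function $V$ with $V-\theta_1\in C_b^\infty$, $|\nabla V|\le2$ and
\[
\beta^{-1}\Delta V+J\nabla L\cdot\nabla V\ge c_*M\min\{1,\beta H\}^2 .
\]
Here $\theta_1$ is the first coordinate of $\theta$.
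\end{lemma}

\begin{proof}
On $\R^2$ let $\phi(y)=\sin2y_1-2\sin y_1\cos y_2$, so that $|\phi|\le3$ and $|\nabla\phi|\le5$. Its descent-ascent field is
\[
f=(-\partial_1\phi,\partial_2\phi)=(2\cos y_1\cos y_2-2\cos2y_1,\ \ 2\sin y_1\sin y_2).
\]
Put
\[
\chi_1=\cos y_1\cos y_2-\tfrac12\cos2y_1,\qquad
\chi_2=-\tfrac14\sin2y_1+\tfrac15\sin3y_1\cos y_2-\tfrac1{16}\sin4y_1 .
\]
Direct computation gives
\[
-\Delta\chi_1=f_1,\qquad -\Delta\chi_2=-\sin2y_1+2\sin3y_1\cos y_2-\sin4y_1=f\cdot\nabla\chi_1 .
\]
The only Fourier mode shared by $f$ and $\nabla\chi_2$ is $\cos2y_1$, and so $f\cdot\nabla\chi_2$ has mean $\frac12$. Let $\chi_3$ be a trigonometric polynomial with $-\Delta\chi_3=f\cdot\nabla\chi_2-\frac12$. Then $g=y_1+\delta\chi_1+\delta^2\chi_2+\delta^3\chi_3$ satisfies
\[
(\Delta+\delta f\cdot\nabla)g=\tfrac12\delta^3+\delta^4f\cdot\nabla\chi_3 .
\]
There is an absolute $\delta_0>0$ such that, for $\delta\le\delta_0$, the right side is at least $\delta^3/4$ and $|\nabla g|\le2$.

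Take $\delta=\min\{\delta_0,\beta H/6\}$ and $k=\beta M/(5\delta)$, and set
\[
L=\frac\delta\beta\,\phi(k\theta_1,k\omega_1),\qquad V=\frac1k\,g(k\theta_1,k\omega_1).
\]
Then $L\in\F(H,M)$, and $\beta^{-1}\Delta V+J\nabla L\cdot\nabla V\ge k\delta^3/(4\beta)=M\delta^2/20$.
\end{proof}

\subsubsection{Remaining proof}

\emph{Part 1.} The case $r>M$ is \citet[Theorem 4.1]{Cao2020}. Suppose that $CM(\beta H)^2\le r\le M$, so that $\beta H\le C^{-1/2}$. If the absolute constant $C$ is large enough, then
\[
C_*\beta H\bigl(\beta HM+\sqrt2\,r\bigr)\le\Bigl(\frac{C_*}{C}+\frac{\sqrt2\,C_*}{\sqrt C}\Bigr)r\le\frac r4 .
\]
Fix $T$ with $\varepsilon(T)\le r/4$. Proposition \ref{prop: force} then gives
\[
\Bigl|\E_u\int_0^TJ\nabla L(U_t)\,dt\Bigr|\le\frac{rT}2\qquad\text{for all }u .
\]
By \eqref{eq: hr}, $u\cdot h_r(U_t)\le-r|u|+2r+3r|U_t-u|$. The increment $X=\jb{U_T}-\jb u$ satisfies
\[
|X|\le|U_T-u|,\qquad X\le\frac{u\cdot(U_T-u)}{\jb u}+\frac{|U_T-u|^2}{2\jb u}.
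\]
The drift is bounded, so $\sup_{t\le T}|U_t-u|$ has Gaussian tails uniformly in $u$. Combining these facts,
\[
\limsup_{|u|\to\infty}\E_uX\le\frac{rT}2-rT=-\frac{rT}2 .
\]
For $\delta\in(0,1]$ we have $\E_ue^{\delta X}\le1+\delta\,\E_uX+C'\delta^2$, with $C'$ independent of $u$. So for small $\delta$ there are $\varrho<1$ and $C''<\infty$ with
\[
\E_ue^{\delta\jb{U_T}}\le\varrho\,e^{\delta\jb u}+C''\qquad\text{for all }u .
\]
The transition density at time $T$ is positive and continuous, so Doeblin's condition holds on compact sets. Harris' theorem \citep{Hairer2011} gives the chain $(U_{kT})_{k\ge0}$ a unique invariant measure and geometric convergence in total variation. By uniqueness this measure is invariant at all times. The total variation distance to it is nonincreasing in $t$, and part 1 follows.

\emph{Part 2.} Take $L$ and $V$ from Lemma \ref{lem: ratchet}, and let $c=c_*/4$. Since $|h_r\cdot\nabla V|\le3r$, the drift of $V(U_t)$ is at least $cM\min\{1,\beta H\}^2$. Its martingale part is $o(t)$ almost surely, because $\nabla V$ is bounded. As $V-\theta_1$ is bounded, part 2 follows.

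Finally let $d\ge3$. Apply Theorem \ref{thm: escape} to \eqref{eq: smlsde} with identity covariances and $\eta=2B/\beta$. It gives $r^*(\beta,H,M)\ge r_0$ for each $r_0<M$ and all large $\beta$. Since $r^*\le M$, the limit is $M$. \hfill$\square$

\subsection{Discussions}

\paragraph{Implications for GANs training.}
When $\beta H$ is large, a bound on the values of the loss gives essentially no worst-case protection, and the penalty must be set by the bound on its gradient. Moreover, lowering the learning rate can destroy a steady state. For the loss \eqref{eq: helix} and a fixed $r\in(0,r_0]$, equation \eqref{eq: iso} has an invariant measure for small $\beta$ by Theorem \ref{thm: threshold}, and none for large $\beta$ by Theorem \ref{thm: escape}. This matters for schedules that reduce $\eta$ once stationarity is detected, such as the one proposed by \citet{Cao2020}.

\paragraph{Separate losses for the two players.}
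Suppose that $J\nabla L$ in \eqref{eq: iso} is replaced by $(-\nabla_\theta L_G,\nabla_\omega L_D)$, with $L_G,L_D\in\F(H,M)$. The critical strength then has order $M\min\{1,\beta H\}$, again with absolute constants.

For the upper bound, the drift is dissipative if $r>\sqrt2M$. Otherwise $|b|\le4$ in normalized units, and \eqref{eq: entropy} gives $I_0\le4+o(1)$. One integration by parts bounds $|\Ebar\nabla L_G|$ and $|\Ebar\nabla L_D|$ by $\alpha I_0$. The proof of part 1 then applies for $r\ge CM\beta H$.

For the lower bound, repeat Lemma \ref{lem: ratchet} with the losses $-\sin(y_1+y_2)$ and $-\cos(y_1+y_2)$. Now $f=(\cos(y_1+y_2),\sin(y_1+y_2))$. The function $\chi_1=\frac12\sin(y_1+y_2)$ solves $-\Delta\chi_1=f_2$, and $f\cdot\nabla\chi_1$ has mean $\frac14$. With $-\Delta\chi_2=f\cdot\nabla\chi_1-\frac14$ and $g=y_2+\delta\chi_1+\delta^2\chi_2$, we get $(\Delta+\delta f\cdot\nabla)g=\frac14\delta^2+O(\delta^3)$. After rescaling, the escape speed has order $M\delta$ in place of $M\delta^2$.

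\paragraph{Scope of the results.}
Theorem \ref{thm: threshold} concerns the simultaneous SDE with isotropic noise. It makes no claim about \eqref{eq: altsde} at a fixed learning rate, whose drift contains second derivatives that $\F(H,M)$ does not control. Its threshold is independent of the dimension, but its convergence rate need not be. For $d=2$ we have determined $r^*$ only up to absolute constants, even as $\beta\to\infty$.

\subsection{Weight decay and FDR}\label{sec: decay}

With the penalty $\frac\lambda2(|\theta|^2-|\omega|^2)$, the dynamics is \eqref{eq: iso} with $h(u)=-\lambda u$. This force dominates $\nabla L$ at infinity, so for every $\lambda>0$ there is a unique invariant measure $\mu_\lambda$, with finite moments. The question becomes where it lies. The second fluctuation-dissipation relation (FDR) of \citet{Cao2020}, obtained from It\^o's formula for $|u|^2$, reads
\begin{equation}\label{eq: fdr}\tag{FDR}
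\lambda\,\E_{\mu_\lambda}|U|^2=\E_{\mu_\lambda}\bigl[U\cdot J\nabla L(U)\bigr]+\frac d\beta .
\end{equation}

\begin{theorem}\label{thm: decay}
Let $m_\lambda=\lambda\,(\E_{\mu_\lambda}|U|^2)^{1/2}$. There are absolute constants $c,C>0$ such that, in every dimension and for all $\beta,H,M>0$:
\begin{enumerate}
\item for every $L\in\F(H,M)$, $\ \limsup_{\lambda\downarrow0}m_\lambda\le CM\min\{1,\beta H\}^2$;
\item for some $L\in\F(H,M)$, $\ m_\lambda\ge cM\min\{1,\beta H\}^2$ for all $\lambda>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
For part 2 take $L$ and $V$ from Lemma \ref{lem: ratchet}. The drift of $V(U_t)$ has mean zero under $\mu_\lambda$. Hence
\[
c_*M\min\{1,\beta H\}^2\le\lambda\,\E_{\mu_\lambda}[U\cdot\nabla V(U)]\le2m_\lambda .
\]

For part 1, \eqref{eq: fdr} gives $m_\lambda^2\le Mm_\lambda+\lambda d/\beta$, so $\limsup_{\lambda\downarrow0} m_\lambda\le M$. It remains to treat the case $C_*\beta H\le\frac12$. Fix $T$ and let
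\[
F(u)=\frac1T\,\E_u\int_0^TJ\nabla L(U_t)\,dt .
\]
We claim that, as $\lambda\downarrow0$ and uniformly in $u$,
\begin{equation}\label{eq: frozen}
|F(u)|\le C_*M(\beta H)^2+\tfrac12\lambda|u|+\varepsilon(T)+O(\lambda).
\end{equation}
If $\lambda|u|>2M$, this follows from $|F|\le M$. Otherwise let $U'$ solve \eqref{eq: iso} from $u$, with the same Brownian motion and the constant force $h\equiv-\lambda u$. Gronwall's inequality gives $\sup_{t\le T}\E|U_t-U_t'|=O(\lambda)$. Proposition \ref{prop: force} applied to $U'$ then gives \eqref{eq: frozen}.

For the stationary process, $\sup_{t\le T}\E|U_t-U_0|\le T(M+m_\lambda)+\sqrt{2dT/\beta}=O(1)$. Therefore
\[
\E_{\mu_\lambda}[U\cdot J\nabla L(U)]=\frac1T\int_0^T\E\bigl[U_t\cdot J\nabla L(U_t)\bigr]dt=\E_{\mu_\lambda}[U\cdot F(U)]+O(1).
\]
Insert this and \eqref{eq: frozen} into \eqref{eq: fdr} and multiply by $\lambda$:
\[
m_\lambda^2\le\bigl(C_*M(\beta H)^2+\varepsilon(T)\bigr)m_\lambda+\tfrac12m_\lambda^2+O(\lambda).
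\]
Letting $\lambda\downarrow0$ and then $T\to\infty$ gives $\limsup_{\lambda\downarrow0}m_\lambda\le2C_*M(\beta H)^2$.
\end{proof}

\begin{remark}[Steady states and mixed strategies]
Under weight decay, every strategy of norm greater than $\sqrt{2H/\lambda}$ is strictly dominated by the zero strategy. All mixed Nash equilibria are therefore supported within distance $O(\lambda^{-1/2})$ of the origin. For the loss in part 2, the steady state has root mean square norm of order $\lambda^{-1}$. So the invariant measure of training can lie on a much larger scale than any equilibrium of the game.
\end{remark}

\end{document}
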